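# Inertial DC Algorithms for Indefinite Quadratic Programs: Bounded Switching without Inertia, Undecidability with It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the inertial projection and inertial proximal DC algorithms move among the pseudo-faces of the constraint set of an indefinite quadratic program, and which KKT point they select. A dichotomy is obtained. If the inertial parameter is zero, the number of changes of pseudo-face along the whole iteration sequence is bounded by a function of the numbers of variables and constraints alone. No assumption on convexity, strict complementarity, boundedness, or conditioning is needed. For solvable programs with rational data, the limit point can then be computed exactly. If the inertial parameter is positive, however small, both algorithms simulate a universal counter machine on one fixed program with a rank-one Hessian and a bounded constraint set. It is then undecidable whether a given initial point leads to a global solution or to a KKT point which is not a local solution.

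## 1. Introduction

*Indefinite quadratic programs under linear constraints* (IQPs) are often treated by the projection and proximal DC algorithms of Pham Dinh, Le Thi, and Akoa [14]. When the objective function is bounded below on the constraint set, both algorithms converge $R$-linearly to KKT points [4, 12, 20]. Inertial versions, based on the scheme of de Oliveira and Tcheou [5], were studied by Cuong, Lim, Thieu, and Yen [3], one purpose being to reach better KKT points. Under a qualification condition on the unbounded pseudo-faces, they proved that each iteration sequence approaches one connected component of the KKT point set. Their theorem does not say which component is selected, nor through which pseudo-faces the sequence travels.

The second question is that of *active set identification*. Near a nondegenerate KKT point, gradient projection settles on one pseudo-face [2]. Without nondegeneracy, the results of [1, 6, 7] place the late iterates in a family of pseudo-faces or strata, within which they could still switch forever. More is known in continuous time. Shen [16] bounds the number of switchings of piecewise affine systems on finite time intervals. Langlois, Onwunta, and Darbon [11] show that a continuous-time method for convex quadratic programs has finitely many breakpoints. The preprints [22, 23] prove that each gradient trajectory of an analytic or definable potential is non-oscillating.

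The qualification condition of [3] is compared there with the general position condition of linear control theory. In that theory, general position gives finitely many switchings, and Feldbaum's theorem bounds their number in terms of the dimension when the spectrum is real and the controls range over a box [15, Chapter III]. This suggests asking whether DC algorithms obey a bound of Feldbaum's type. We show that the answer depends entirely on the presence of inertia.

First, without inertia, every iteration sequence changes its pseudo-face at most $N(n,m)$ times, where $n$ and $m$ are the numbers of variables and constraints (Theorem 4.1). The bound is independent of the data, the DC decomposition, and the initial point. It comes from a uniform non-oscillation theorem for piecewise affine gradient maps (Theorem 3.1). Our proof gives no explicit value of $N(n,m)$, but an example shows that its growth is at least exponential.

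Second, with arbitrarily small positive inertia, the switching may go on forever, and the component selected in the convergence theorem of [3] is undecidable (Theorem 5.1). Without inertia, the limit point itself is computable (Corollary 4.2).

Several ideas are borrowed. Our rescaled energy is modelled on the monotonicity formula of Weiss [21], and the study of its asymptotic levels is in the spirit of [10]. We also use a Caccioppoli-type estimate and a majorant similar to those in the theory of Pólya peaks. Simulation of machines by piecewise affine maps is classical [9, 17], and Šíma and Orponen [18] used a clock to drive a symmetric network.

Section 2 recalls the algorithms and prepares some asymptotic tools. Section 3 proves the non-oscillation theorem. The algorithms without and with inertia are treated in Sections 4 and 5, respectively.

## 2. Preliminaries and Auxiliary Results

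We write $P_\Omega$ for the metric projection onto a closed convex set $\Omega$, and $y_+$ for the componentwise positive part of a vector $y$. The smallest and largest eigenvalues of a symmetric $n\times n$ matrix $Q$ are $\lambda_1(Q)$ and $\lambda_n(Q)$.

### 2.1. DC algorithms for IQPs

Let $Q\in\mathbb R^{n\times n}$ be symmetric, $A\in\mathbb R^{m\times n}$, and $C=\{x\mid Ax\ge b\}\neq\emptyset$. The IQP is
$$\min\{f(x):=\tfrac12x^TQx+q^Tx\mid x\in C\}.\tag{1}$$
For $\alpha\subset\{1,\dots,m\}$, the *pseudo-face* $\mathcal F_\alpha$ consists of the points of $C$ whose set of active constraints is exactly $\alpha$. If it is nonempty, its closure is a face $F_\alpha$, and the normal cone to $C$ has a constant value $N_{\mathcal F_\alpha}$ on $\mathcal F_\alpha$.

Fix $\eta>0$, $\gamma\ge0$, and $x^{-1}=x^0\in C$. Put $\tilde x^k=x^k+\frac\gamma\eta(x^k-x^{k-1})$. With zero tolerance, the algorithms of [3] are
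$$\textbf{InDCA1:}\quad x^{k+1}=P_C\big(\tilde x^k-\eta^{-1}(Qx^k+q)\big),$$
$$\textbf{InDCA2:}\quad x^{k+1}=\operatorname{argmin}\{f(x)+\tfrac\eta2\|x-\tilde x^k\|^2\mid x\in C\}.$$
It is assumed in [3] that $2\gamma<\eta-\lambda_n(Q)$ for the first one and $2\gamma<\eta+\lambda_1(Q)$ for the second. For $\gamma=0$, both are instances of the DC algorithm
$$x^{k+1}=\operatorname{argmin}\{\tfrac12x^TQ_1x+q^Tx-x^TQ_2x^k\mid x\in C\},\tag{2}$$
where $Q=Q_1-Q_2$ with symmetric matrices $Q_1\succ0$ and $Q_2\succeq0$.

### 2.2. Asymptotics in an ultrapower

To obtain bounds independent of the data, we work in an ultrapower ${}^*\mathbb R$ of $\mathbb R$ by a free ultrafilter on $\mathbb N$. We use the transfer principle and countable saturation: countably many internal sets with the finite intersection property have a common point [8]. The words "real" and "finite" keep their standard meaning. The letter $K$ denotes positive real constants, which may change from line to line.

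Fix positive hyperintegers $t_1,t_2,\dots$ with $t_{j+1}\ge2t_j$. The index $k$ runs over the hyperintegers in $\mathbb T=\bigcup_{j\in\mathbb N}[1,t_j]$. A statement holds *eventually*, or for *late* $k$, if it holds for all $k\in\mathbb T$ beyond some $t_j$. Limits and the symbols $o,O,\sim,\asymp$ refer to this notion, always with real constants. For instance, $\varphi\to0$ means that, for each real $\varepsilon>0$, eventually $|\varphi(k)|\le\varepsilon$.

The set $\mathbb T$ is stable under doubling, and $k/k_1\to\infty$ for each fixed $k_1\in\mathbb T$. Sums, maxima, and induction on intervals $[k_1,k_2]\subset\mathbb T$ are justified by transfer. A positive monotone sequence tends to $0$, to $\infty$, or to a positive real number.

For hyperreals $\omega,\omega'$, called *rates*, write $\omega\simeq\omega'$ if $(\omega-\omega')k\to0$. Otherwise $|\omega-\omega'|k\to\infty$. A *monomial* is a sequence $ck^pe^{\omega k}$ with $c\in{}^*\mathbb R\setminus\{0\}$ and $p\in\mathbb R$. We call it *nonconstant* unless $p=0$ and $\omega\simeq0$. The modulus of a nonconstant monomial is eventually monotone and varies at least geometrically when $k$ is repeatedly doubled. Hence it tends to $0$ or to $\infty$.

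For a finite list $\Lambda$ of rates, let $V_\Lambda$ be the ${}^*\mathbb R$-span of the sequences $k^je^{\omega k}$, where $\omega\in\Lambda$ and the integer $j\ge0$ is less than the multiplicity of $\omega$. Elements of such spaces are *exponential polynomials*.

**Lemma 2.1.** *The space $V_\Lambda$ has a basis in which each $\simeq$-class with $r$ members and representative $\omega$ contributes sequences equivalent to $k^pe^{\omega k}$, $p=0,\dots,r-1$. Each nonzero element of $V_\Lambda$ is equivalent to a multiple of a basis element.*

*Proof.* For a class $\omega_0,\dots,\omega_{r-1}$, take $p!$ times the divided difference of $\theta\mapsto e^{\theta k}$ at $\omega_0,\dots,\omega_p$. By the mean value theorem, this equals $k^pe^{\theta k}$ for some $\theta$ in the convex hull of the class. The ratio of two distinct basis elements, with any nonzero coefficients, is equivalent to a nonconstant monomial. So one term dominates in every nontrivial linear combination. $\square$

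A *frame* with parameters $\lambda\in{}^*\mathbb R$ and real $p\ge0$ is a positive internal sequence $s$ such that
$$s(k+1)=e^\lambda(1+p/k)\,s(k).$$
Then $s\sim ck^pe^{\lambda k}$, and $c>0$ can be prescribed. A sequence is *admissible* if it is a quotient of exponential polynomials multiplied by an integer power of $s$. It is then zero or equivalent to a monomial. The operator
$$D\varphi(k):=k\big(\varphi(k)-\varphi(k-1)\big)$$
preserves admissibility.

**Lemma 2.2.** *Let $\varphi\ne0$ be admissible. Denote by $\varphi^+(k)$ and $\varphi^-(k)$ the maximum and minimum of $|\varphi|$ on $[k/2,2k]$.*

*(a) One has $D\varphi=O(\varphi^+)$.*

*(b) One has $\varphi^-(k)D\varphi(k)=O\big(\min\{\varphi(k)^2,\varphi(k-1)^2\}\big)$.*

*(c) If $\varphi=O(1)$, then $D\varphi\to0$, and $\sum|D\varphi(k)|/k\le K$ on all late intervals.*

*Proof.* Being admissible, $D\varphi$ eventually has a constant sign. Its modulus is at least $|D\varphi(k)|/2$ throughout $[k/2,k]$ or throughout $[k,2k]$. Summation shows that $|D\varphi(k)|$ is at most $K$ times the oscillation of $\varphi$ on $[k/2,2k]$. Since $\varphi$ is eventually monotone, this gives (a) and (c).

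Let $\omega$ be the rate of $\varphi$, and put $\varphi_0=\min\{|\varphi(k)|,|\varphi(k-1)|\}$. If $|\omega|\le1$, then (b) follows from (a) applied to $1/\varphi$. Otherwise it follows from $|D\varphi|\le Kke^{|\omega|}\varphi_0$ and $\varphi^-\le Ke^{-|\omega|k/3}\varphi_0$. $\square$

The next lemma removes from a sequence all the asymptotic terms that lie in $V_\Lambda$.

**Lemma 2.3.** *For each internal sequence $\{x^k\}$ in ${}^*\mathbb R^n$ there is $y\in V_\Lambda^n$ with the following property: for no nonzero $\varphi\in V_\Lambda$ does $(x^k-y(k))/\varphi(k)$ converge to a nonzero vector of $\mathbb R^n$.*

*Proof.* Order the basis $\phi_1,\dots,\phi_r$ of Lemma 2.1 so that each $\phi_{l+1}/\phi_l$ is equivalent to an increasing monomial. For each $j\in\mathbb N$, choose $r$ indices $k_1<\dots<k_r$ beyond $t_j$. Take them so far apart that, in the expansion of $\det(\phi_l(k_i))$, the diagonal product exceeds twice the sum of the moduli of the others. Let $a_{l,j}(w)$ be the coefficient of $\phi_l$ in the interpolant of a sequence $w$ at these indices. Cramer's rule gives
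$$\|a_{l,j}(w)\|\le K\max_i\|w(k_i)\|/\phi_l(k_i).\tag{3}$$

Fix $l$ and put $a_j=a_{l,j}(x)$. We claim that there is $y_l\in{}^*\mathbb R^n$ such that no $v\ne0$ satisfies $a_j-y_l-v=o(\|v\|)$ as $j\to\infty$. Suppose not. Trying each $a_i$ as $y_l$, we extract a subsequence with $\|a_h-a_j\|\le\|a_j-a_i\|$ whenever $i<j<h$. By saturation, some $y_l$ satisfies $\|y_l-a_j\|\le\|a_j-a_i\|$ for all $i<j$. For the corresponding $v$, the left side is equivalent to $\|v\|$ and the right side is $o(\|v\|)$ as $i,j\to\infty$. This contradiction proves the claim.

Put $y=\sum_l\phi_ly_l$. If the stated property failed, we would have $x^k-y(k)=\phi_l(k)(v+o(\|v\|))$ for some $l$ and some $v\ne0$. By (3), this contradicts the choice of $y_l$. $\square$

## 3. A Uniform Non-Oscillation Theorem

**Theorem 3.1.** *For all $n,d\in\mathbb N$ there is $N_0(n,d)\in\mathbb N$ with the following property. Let $T:\mathbb R^n\to\mathbb R^n$ be continuous. Suppose that $\mathbb R^n$ is covered by at most $d$ polyhedral convex sets, each defined by at most $d$ linear inequalities, and that $T(x)=M_ix+b_i$ on the $i$-th set, with $M_i$ symmetric and positive semidefinite. Then, for every orbit $x^{k+1}=T(x^k)$ and every polynomial $\ell$ of degree at most $d$, the sequence $\operatorname{sgn}\ell(x^k)\in\{-1,0,1\}$ changes its value at most $N_0(n,d)$ times.*

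The proof, by contradiction, occupies this section.

### 3.1. A limiting counterexample

Suppose that, for fixed $n$ and $d$, arbitrarily many changes can occur. Replacing $\ell$ by $\pm\ell-\varepsilon$, we get arbitrarily many alternations between positive and negative values. These survive when $T$ is replaced by $T+\varepsilon'I$ with small $\varepsilon'>0$. So we may assume that each $M_i$ is positive definite and does not have the eigenvalue $1$.

Now $T$ is Lipschitz, with a symmetric positive definite Jacobian almost everywhere. Hence it is a bijection and $T=\nabla\Phi$ with $\Phi$ convex. Its graph is the union of at most $d$ polyhedra $P_i$, called *pieces*. Each piece has at most $2^d$ nonempty faces and lies in the graph of $x\mapsto M_ix+b_i$. Only these properties will be used, and $T^{-1}$ shares them.

Choose many times such that $\ell(x^k)$ takes both signs between any two of them. Colour a triple $k<k'<k''$ of these times according to whether $k''-k'\ge k'-k$, and apply Ramsey's theorem. After reversing time if necessary and shifting it, we get arbitrarily long lists $0=t_0<t_1<\cdots$ with $t_{j+1}\ge2t_j$.

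Passing to the ultrapower gives an internal map $T$, an internal orbit, and hyperintegers $t_j$ as in Subsection 2.2. The sequence $\ell(x^k)$ takes both signs on each $[t_j,t_{j+1}]$.

Let $\Lambda$ be the set consisting of $0$ and the logarithms of the eigenvalues of all $M_i$. Put $\Lambda_2=\{(\omega+\omega')/2\mid\omega,\omega'\in\Lambda\}$. Take $y$ from Lemma 2.3 and set
$$\xi^k=x^k-y(k).$$
The exponential polynomial $\ell(y(k))$ eventually has a constant sign. Therefore $\xi^k\ne0$ for arbitrarily late $k$. We will show that $\xi$ has a leading term of the kind excluded by Lemma 2.3.

### 3.2. Energy estimates

Fix a frame $s$ with parameters $\lambda,p$. Put $u^k=\xi^k/s(k)$ and
$$E_k(u)=\frac{k+p}2\|u\|^2-\frac{ke^{-\lambda}}{s(k)^2}\Big[\Phi\big(y(k)+s(k)u\big)-s(k)\langle y(k+1),u\rangle\Big].$$
Define
$$Y^k=\nabla E_k(u^k)=(k+p)(u^k-u^{k+1}),\qquad G_k=\frac{\|Y^k\|^2}k,\qquad \hat e_{k+1}=E_k(u^k)-\frac{\|Y^k\|^2}{2(k+p)}.$$
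The gradient inequality for $\Phi$ at $x^k$ gives
$$E_k(v)\le\hat e_{k+1}+\tfrac{k+p}2\|v-u^{k+1}\|^2\quad\text{for all }v.\tag{4}$$

Consider the moving polyhedra
$$P_i(k)=\big\{s(k)^{-1}\big(x-y(k),\,e^{-\lambda}(x'-y(k+1))\big)\ \big|\ (x,x')\in P_i\big\}.$$
If $(u,u')\in P_i(k)$, then $\nabla E_k(u)=(k+p)u-ku'$. In an orthonormal eigenbasis of $M_i$, with eigenvalues $e^{\omega_l}$, we also have
$$E_k(u)=h(k)+\sum_l\big(\tfrac12\mu_l(k)u_l^2-g_l(k)u_l\big),\qquad \nabla E_k(u)=(\mu_lu_l-g_l)_l.$$
Here the index $i$ is suppressed, $h$ is $k/s^2$ times an element of $V_{2\Lambda_2}$, and
$$\mu_l=k(1-e^{\omega_l-\lambda})+p,\qquad g_l=ke^{-\lambda}\psi_l/s,$$
where $\psi_l(k)$ is the $l$-th coordinate of $M_iy(k)+b_i-y(k+1)$. As $\omega_l\neq0$, the term with rate $\omega_l$ cancels, so
$$\psi_l\in V_{\Lambda\setminus\{\omega_l\}}.\tag{5}$$
If $\omega_l\simeq\lambda$, then $\mu_l\to p$. Otherwise $|\mu_l|\to\infty$. In both cases $D\mu_l=\mu_l-p$.

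Let $S$ be a positive sequence with $\|u^k\|\le S(k)$ eventually. If $p>0$, we require $S\equiv1$. Write $\varphi\ll\psi$ if $\varphi(k')=o(\psi(k))$ uniformly for $k/16\le k'\le16k$. A sequence $\sigma$ is *large* if $S\ll|\sigma|$. It is *small* if $|\sigma|\ll S$, or if $|\sigma|\asymp S\asymp c$ for some hyperreal $c>0$. In this subsection we assume the following hypothesis.

**(H)** *Each of the scales listed below is small or large.*

1. For each face $F$ of each piece, let $z_F(k)$ be the point of least norm in the affine hull of the corresponding face of $P_i(k)$. The coordinates of $z_F$ are scales. They belong to $V_\Lambda/s$.
2. For each piece and each $l$, put $z_l=g_l$ if $\mu_l\to0$, and $z_l=g_l/\mu_l$ otherwise. These are scales. The coordinate $l$ is called *far* if $z_l$ is large. If $z_l$ is small, it is called *neutral* when $\mu_l\to0$, and *near* otherwise.
3. The *level* of the piece $i$ is $L_i=h-\sum_{l\text{ near}}\frac12\mu_lz_l^2$. The sequences $|L_i-L_j|^{1/2}$ are scales.

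Hypothesis (H) is automatic when $S\equiv1$. When $p=0$, every nonzero scale is equivalent to a monomial
$$ck^{p'}e^{(\omega-\lambda)k},\qquad\omega\in\Lambda_2,\quad p'\in\Pi:=\{0,\tfrac12,1,\dots,|\Lambda_2|\}.\tag{6}$$
By the definition of the levels, for $(u,u')\in P_i(k)$,
$$E_k(u)-L_i(k)=\sum_{l\text{ near}}\tfrac12\mu_l(u_l-z_l)^2+\sum_{l\text{ not near}}\big(\tfrac12\mu_lu_l^2-g_lu_l\big).\tag{7}$$

To collect the error terms, let $\tau(k)$ be the sum of the following quantities:

- $p/k$;
- $|D\sigma|$, for all small scales $\sigma$ of the first two kinds;
- $|D(L_i-L_j)|^{1/2}$, for all small scales of the third kind;
- if $p=0$, also the small scales of the third kind and all $|g_l|$ with $l$ neutral.

If $p=0$, each summand is a positive power of $k$ times the modulus of an exponential polynomial, the power being applied to the whole product. Hence each nonzero summand is equivalent to a nonconstant monomial. Together with Lemma 2.2(a),(c), this gives, for every $p$,
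$$\tau(k')=o(S(k))\quad\text{uniformly for }k/8\le k'\le8k.\tag{8}$$
Let $\mu_*$ be the sum of $|\mu_l|$ over the neutral coordinates of all pieces. Put $n_k=\min\{\|u^k\|,\|u^{k+1}\|\}$ if neutral coordinates exist, and $n_k=0$ otherwise. Finally, set
$$\delta_k=\tau(k)^2+\tau(k)n_k+\mu_*(k)n_k^2,\qquad S_k=S(k)+S(k+1).$$

**Lemma 3.2.** *There are a sequence $e_k$ and a division of the late steps $k$ into good and bad ones such that, eventually, the following assertions hold.*

*(a) $e_{k+1}\le e_k-G_k/4+K\delta_k/k$.*

*(b) $|e_{k+1}|\le K(\|Y^k\|+S_k)S_k$.*

*(c) At a bad step, $\|Y^k\|\ge|\sigma(k)|/K$ for some large scale $\sigma$. At a good step, $(x^k,x^{k+1})$ lies in a piece without far coordinates.*

*(d) Let $p=0$, and let $\Omega_\pm>0$ be such that $\omega-\lambda\notin(-\Omega_-,\Omega_+)$ for all $\omega\in\Lambda$ with $\omega\not\simeq\lambda$. Then, at a good step,*
$$-e_k-K\delta_k\le\frac{G_k}{e^{\Omega_+}-1},\qquad e_{k+1}-K\delta_k\le\frac{G_k}{e^{\Omega_-}-1}.$$

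*Proof.* Fix a late $k$, and let $i$ be the first index with $(x^k,x^{k+1})\in P_i$. Write $u=u^k$ and $Y=Y^k$. The point $U=(u^k,(1+p/k)u^{k+1})$ belongs to $P_i(k)$.

*Step 1: moving one step back within the same piece.* Both $P_i(k)$ and $P_i(k-1)$ are images of one polyhedron under maps $X\mapsto aX+w$ with $a>0$. Interpolate $(a,w)$ linearly in $\theta\in[0,1]$, and let $U^\theta$ be the projection of $U$ onto the resulting polyhedron. The path $U^\theta$ is continuous and starts at $U$. When it lies in the relative interior of the face $F$,
$$U^\theta=\big[(1-\theta)z_F(k)+\theta z_F(k-1)\big]+\pi_FU,$$
where $\pi_F$ is the orthogonal projection onto the direction space of $F$. The two summands are orthogonal.

As long as $\|U^\theta-U\|\le S(k)$, the bracket is $O(S_k)$. Since large scales keep their signs, all coordinates of $z_F$ must then be small. Thus the path has speed at most $\tau(k)/k$, and by (8) this persists up to $\theta=1$.

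We obtain $(v,v')\in P_i(k-1)$ within distance $\tau/k$ of $U$. The gradient formula and (4) yield
$$Y':=\nabla E_{k-1}(v)=\tfrac{k-1}kY+O(\tau),\qquad E_{k-1}(v)\le\hat e_k+K\tau^2/k.\tag{9}$$

*Step 2: descent relative to the level of the piece.* We compare (7) at $(k,u)$ and at $(k-1,v)$. For a coordinate which is not near, $k$ times the increment of its summand equals
$$\tfrac k2(Y_l+Y_l')(u_l-v_l)+\tfrac12(D\mu_l)u_lv_l-\tfrac12(Dg_l)(u_l+v_l).$$
For a near coordinate, the same identity holds with $g_l,u_l,v_l$ replaced by $0$, $u_l-z_l(k)$, $v_l-z_l(k-1)$. In all cases the first term is $O((\|Y\|+\tau)\tau)$. The remaining terms are estimated as follows.

- If $l$ is near, then $D\mu_l=o(\mu_l(k)\mu_l(k-1))$, so they are $o(\|Y\|^2+\tau^2)$.
- If $l$ is far, then $|Y_l|\sim|g_l(k)|$ and $|Y'_l|\sim|g_l(k-1)|$. Since $z_l$ and $g_l$ are large, Lemma 2.2(b) shows that they are $o(Y_l^2)$.
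- If $l$ is neutral, then $p=0$ and $u_l^{k+1}=u_l-(\mu_lu_l-g_l)/k$. Hence $|u_l|+|v_l|\le K(n_k+\tau)$, and they are $O(\delta_k)$.

The total increment is therefore at most $G_k/8+K\delta_k/k$. With (9), we get
$$\hat e_{k+1}-L_i(k)\le\hat e_k-L_i(k-1)-G_k/3+K\delta_k/k.\tag{10}$$
At both points, every summand of (7) is $O((\|Y\|+S_k)S_k)$. The same is true of $G_k$. Consequently,
$$|\hat e_{k+1}-L_i(k)|\le K(\|Y\|+S_k)S_k,\qquad \hat e_k-L_i(k-1)\ge-K(\|Y\|+S_k)S_k.\tag{11}$$

*Step 3: one level serves for all late steps.* Call $i$ and $j$ equivalent if $|L_i-L_j|^{1/2}$ is small. By (H), this is an equivalence relation. The levels are eventually ordered, and each class is an interval for this order. Choose one level in each class. Call the mean of the chosen levels of two adjacent classes a *barrier*.

Let $B$ be a barrier, or a level not equivalent to $L_i$. Then $\varphi=B-L_i$ is admissible and $|\varphi|^{1/2}$ is large. Suppose that
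$$\min\{|\varphi(k)|,|\varphi(k-1)|\}\le K(\|Y\|+S_k)S_k.\tag{12}$$
Then $S_k=o(\|Y\|)$, so $\delta_k=o(\|Y\|^2)$. Lemma 2.2(b) gives $|D\varphi|\le K\|Y\|^2S_k^2/\varphi^-=o(\|Y\|^2)$. Hence (10) implies
$$\hat e_{k+1}-B(k)\le\hat e_k-B(k-1)-G_k/4.\tag{13}$$

It follows that a barrier cannot be crossed upwards at a late step. Indeed, suppose that $\hat e_k\le B(k-1)$ and $\hat e_{k+1}>B(k)$. Then (12) holds, by the first estimate in (11) if $\varphi>0$ and by the second if $\varphi<0$. This contradicts (13).

So $\hat e_{k+1}$ eventually stays on one side of each barrier $B(k)$. Let $L_*$ be the chosen level which lies on the same sides, and put $e_k=\hat e_k-L_*(k-1)$.

If $L_i$ is not equivalent to $L_*$, then $|L_*(k)-L_i(k)|\le3|\hat e_{k+1}-L_i(k)|$. Now (11) gives (b), the bound $\|Y\|\ge|L_*(k)-L_i(k)|^{1/2}$, and (12) for $B=L_*$. Then (13) gives (a). We declare such a step bad.

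If $L_i$ is equivalent to $L_*$, then (a) and (b) follow from (10) and (11). If the piece has a far coordinate $l$, then $\|Y\|\ge|z_l(k)|/K$, and the step is declared bad. All other steps are good. This proves (c).

*Step 4: proof of (d).* At a good step with $p=0$, the neutral summands of (7) and the difference $L_i-L_*$ are $O(\delta_k)$ at both points. Therefore,
$$e_k\ge\sum_{l\text{ near}}\frac{(Y_l')^2}{2\mu_l(k-1)}-K\delta_k,\qquad e_{k+1}\le\sum_{l\text{ near}}\frac{Y_l^2}2\Big(\frac1{\mu_l(k)}-\frac1k\Big)+K\delta_k.$$
In the first sum, a negative $\mu_l(k-1)$ has modulus at least $\max\{1,(k-1)(e^{\Omega_+}-1)\}$, and we apply (9). In the second sum, each bracket is at most $1/(k(e^{\Omega_-}-1))$. $\square$

**Lemma 3.3.** *Let $t$ be late and $R=\max_{[t,8t]}S$. Then $\sum_{2t\le k\le4t}G_k\le KR^2$, and the number of bad steps in $[2t,4t]$ is $o(t)$.*

*Proof.* Take a cutoff $\chi_k\in[0,1]$ which equals $1$ on $[2t,4t]$, vanishes outside $[3t/2,7t]$, and satisfies $|\chi_{k+1}-\chi_k|\le2/t$. Multiply Lemma 3.2(a) by $\chi_k^2$ and sum by parts. Using Lemma 3.2(b) and $\|Y^k\|\le KtR$, we find
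$$\sum\chi_k^2G_k\le KR^2+\frac{KR}t\sum\chi_k\|Y^k\|\le KR^2+KR\Big(\sum\chi_k^2G_k\Big)^{1/2}.$$
This proves the first assertion. The second follows from it, since $\|Y^k\|/R\to\infty$ at bad steps. $\square$

**Lemma 3.4.** *Suppose that $p>0$, or that $\lambda\not\simeq\omega$ for all $\omega\in\Lambda$. If $\xi^k=O(s(k))$, then $\xi^k=o(s(k))$.*

*Proof.* After rescaling $s$, take $S\equiv1$. There are no neutral coordinates, so $\delta_k=\tau(k)^2$. By Lemma 2.2(c) and the geometric behaviour of nonconstant monomials, $\sum\delta_k/k\le K$ on late intervals.

By Lemma 3.3, there are arbitrarily late $k$ with $\|Y^k\|\le K$, and at these $|e_{k+1}|\le K$. Summing Lemma 3.2(a) between two such indices shows that $\sum G_k\le K$ on all late intervals. Hence $\sum_{t\le k\le2t}G_k\to0$.

Thus the oscillation of $u^k$ on $[t,2t]$ tends to zero, and this interval contains a step with $Y^k=o(1)$. That step is good, so $u_l^k=z_l(k)+o(1)$ for all coordinates of its piece. The small scales $z_l$ have real limits. It follows that $u^k$ approaches a finite subset of $\mathbb R^n$. Since its increments tend to zero, it converges.

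Suppose that the limit is nonzero. Then some $z_l=ke^{-\lambda}\psi_l/(s\mu_l)$ has a nonzero real limit. If $\omega_l\not\simeq\lambda$, then $s$ is equivalent to a multiple of $\psi_l$. If $\omega_l\simeq\lambda$, then $s$ is equivalent to a multiple of $k\psi_l$. In the latter case, (5) and Lemma 2.1 show that $k\psi_l$ is equivalent to an element of $V_\Lambda$. Both cases contradict Lemma 2.3. $\square$

### 3.3. End of the proof of Theorem 3.1

Put $\kappa=1/256$.

**Claim 1.** *There are a frame $s=e^{\lambda k}$, a monotone sequence $S(k)\ge\|u^k\|$, and hyperreals $\Omega_\pm>0$ as in Lemma 3.2(d), with the following properties. Hypothesis (H) holds, $\Omega_\pm k\to\infty$, the equality $S(k)=\|u^k\|$ holds for arbitrarily late $k$, and*
$$e^{-\kappa\Omega_-(k'-k)}\le S(k')/S(k)\le e^{\kappa\Omega_+(k'-k)}\quad\text{for late }k\le k'.\tag{14}$$

*A list of weights.* Take a hyperinteger $t_\infty$ exceeding all $t_j$. Choose $\omega^*>1+\max_{\omega\in\Lambda}|\omega|$ such that $e^{\omega^*}$ exceeds all ratios of nonzero values of $\|\xi^k\|$ with $k\le t_\infty$. The *nodes* are $\pm\omega^*$ and one representative of each $\simeq$-class of $\Lambda_2$. Divide each gap between adjacent nodes into $1024$ equal parts to obtain a finite grid. The *weights* are the sequences $k^{p'}e^{\omega k}$, with $\omega$ in the grid and $p'\in\Pi$. Order them lexicographically by $(\omega,p')$. The ratio of a weight to an earlier one is eventually increasing.

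Call $k$ a *peak* for a weight $w$ if $\|\xi^k\|/w(k)\ge\|\xi^{k'}\|/w(k')$ for all $k'\ge k$ in $\mathbb T$. The weight $e^{\omega^*k}$ has arbitrarily late peaks, whereas $e^{-\omega^*k}$ has none. Let $w_+$ be the first weight with arbitrarily late peaks, and let $w_-$ be its predecessor.

*The majorant.* Fix a late $k_1$ beyond all peaks of $w_-$. For $k\ge k_1$, put
$$\bar S(k)=\max_{j\in\mathbb T,\ j\ge k_1}\|\xi^j\|\min\Big\{\frac{w_-(k)}{w_-(j)},\frac{w_+(k)}{w_+(j)}\Big\}.$$
The maximum exists, because the terms beyond a peak $j\ge k$ of $w_+$ do not exceed the term at that peak. We have $\bar S(k)\ge\|\xi^k\|$. Moreover, $\bar S/w_-$ is nondecreasing and $\bar S/w_+$ is nonincreasing. So $\bar S/w$ is monotone for every weight $w$.

These monotonicity properties imply that $\bar S(j)=\|\xi^j\|$ at each maximizing index $j$. Such indices occur arbitrarily late. Indeed, given $k_2\geq k_1$, the maximum of $\|\xi\|/w_-$ on $[k_1,k_2]$ is exceeded at some $k>k_2$, and a maximizing index for this $k$ lies beyond $k_2$.

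*The frame.* Let $\lambda^-$ be the rate of $w_-$, and let $\lambda^+$ be the next grid point. Put $\lambda=\lambda^-$ if $[\lambda^-,\lambda^+]$ lies in the lower half of its gap, and $\lambda=\lambda^+$ otherwise. Let $\Omega_+$ be half the distance from $\lambda$ to the nearest node strictly above it, and define $\Omega_-$ likewise from below. If there is no such node, use the value $1$. Then $S=\bar Se^{-\lambda k}$ is monotone and satisfies (14).

*Verification of (H).* Let $\sigma$ be a positive monomial of the form (6), and put $\Omega=\omega-\lambda$.

If $\Omega\simeq0$, then $S/\sigma$ is equivalent to a monotone sequence, and $\sigma$ varies by a bounded factor on $[k/16,16k]$. So $\sigma$ is large if $S/\sigma\to0$, and small if $S/\sigma\to\infty$. A positive real limit is impossible for $p'>0$, by Lemma 3.4 and the late equalities $\bar S(k)=\|\xi^k\|$. For $p'=0$, such a limit makes $\sigma$ small.

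If $\Omega\ge\Omega_+$, then $\sigma(k')/\sigma(k)\ge e^{\Omega(k'-k)/2}$ for late $k\le k'$. Suppose that $S(k_2)\le\sigma(k_2)$ for some late $k_2$. Then, for $k/16\le k'\le16k$, (14) gives
$$S(k')\le\sigma(k_2)e^{\Omega k/16}=o(\sigma(k)),$$
so $\sigma$ is large. If there is no such $k_2$, then $S(k)\ge e^{-\Omega k/8}\sigma(32k)$, so $\sigma$ is small.

If $\Omega\le-\Omega_-$, apply the last argument to $1/S$ and $1/\sigma$. Claim 1 follows.

For a late $t$ and a hyperreal $R\ge S(t)$, define
$$\vartheta(t)=e^{-\kappa\Omega_+t}+e^{-\kappa\Omega_-t}+\max_{[t/8,8t]}(\mu_*+\tau/R)^{1/2}.$$
By (8), $\vartheta(t)\to0$ uniformly in such $R$.

**Claim 2.** *One has $|e_t|\le K\vartheta(t)^2R^2$.*

Let $H_k$ be the sum of $G_j$ over $\min\{t,k\}\le j<\max\{t,k\}$. Since $G_j=j\|u^{j+1}-u^j\|^2$, the Cauchy–Schwarz inequality and the definition of $\delta_k$ give
$$\|u^k-u^t\|^2\le KH_k,\qquad\delta_k\le2\vartheta^2(R^2+n_k^2)\qquad(t/8\le k\le8t).\tag{15}$$
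We may assume that $X:=|e_t|$ exceeds $\vartheta^2R^2$ times a sufficiently large real constant.

Suppose first that $e_t<0$. For $t\le j\le k\le8t$, (15) and $n_j\le\|u^j\|$ yield $\delta_j\le K\vartheta^2(R^2+H_k)$. Summing Lemma 3.2(a), we obtain
$$-e_k-K\delta_k\ge(X+H_k)/8.$$
At a good step, Lemma 3.2(d) then gives
$$X+H_{k+1}\ge\big(1+\tfrac18(e^{\Omega_+}-1)\big)(X+H_k)\ge e^{\Omega_+/8}(X+H_k).$$
By Lemma 3.3, $[2t,4t]$ contains at least $t$ good steps. That lemma and (14) imply
$$(e^{\Omega_+t/8}-1)X\le\sum_{2t\le k\le4t}G_k\le Ke^{14\kappa\Omega_+t}R^2.$$
Hence $X\le K\vartheta^2R^2$.

If $e_t>0$, we argue backwards in time, using $n_j\le\|u^{j+1}\|$. For $t/8\le k<t$ we get $e_{k+1}-K\delta_k\ge(X+H_{k+1})/8$. At a good step this gives $X+H_k\ge e^{\Omega_-/8}(X+H_{k+1})$. The interval $[t/4,t/2]$ contains at least $t/8$ good steps, so
$$(e^{\Omega_-t/64}-1)X\le Ke^{2\kappa\Omega_-t}R^2.$$
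Again $X\le K\vartheta^2R^2$, and Claim 2 is proved.

To conclude, let $J=[k_1,k_2]$ be a late interval. If $S$ is nondecreasing, require $S(k_2)=\|u^{k_2}\|$. Otherwise require $S(k_1)=\|u^{k_1}\|$. Put $R=\max_JS$. By Claim 1, $k_1$ can be taken arbitrarily late, and then so can $k_2$.

If $t<t'\le2t$ both lie in $J$, then Lemma 3.2(a), (15), and Claim 2 give
$$\sum_{t\le k<t'}\|u^{k+1}-u^k\|\le K\big(\vartheta(t)+\vartheta(t')\big)R.$$
Cut $J$ at the points $2^jk_1$. The nonzero summands of $\tau$ and $\mu_*$ are equivalent to nonconstant monomials. Their maxima on $[t/8,8t]$, like the two exponentials in $\vartheta$, therefore vary at least geometrically along these points. Consequently,
$$\sum_{k_1\le k<k_2}\|u^{k+1}-u^k\|\le KR\max_J\vartheta.$$

Since $R$ is the norm of $u$ at an endpoint of $J$, for each real $\varepsilon>0$ there is $k_1$ with $u^{k_1}\ne0$ and $\|u^k-u^{k_1}\|\le\varepsilon\|u^{k_1}\|$ for all $k\ge k_1$. Thus, for some hyperreal $c>0$, the sequence $\xi^k/(ce^{\lambda k})$ converges to a nonzero real vector. If $\lambda\simeq\omega$ for some $\omega\in\Lambda$, this contradicts Lemma 2.3. Otherwise it contradicts Lemma 3.4. Theorem 3.1 is proved. $\square$

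## 4. Switching Theorems for the Algorithms without Inertia

**Theorem 4.1.** *For all $n,m$ there is $N(n,m)\in\mathbb N$ such that every sequence generated by (2), for any IQP with $n$ variables and $m$ constraints, changes its pseudo-face at most $N(n,m)$ times. In particular, this holds for **InDCA1** and **InDCA2** with $\gamma=0$.*

*Proof.* After the change of variables $x\mapsto Q_1^{1/2}x$, the iteration reads $x^{k+1}=P_C(Wx^k+c)$ with $W$ symmetric and positive semidefinite. Put
$$z^k=W^{1/2}x^k,\qquad\Gamma(z)=P_C(W^{1/2}z+c),\qquad T=W^{1/2}\Gamma.$$
Then $z^{k+1}=T(z^k)$ and $x^{k+1}=\Gamma(z^k)$.

The polyhedra $F_\alpha+N_{\mathcal F_\alpha}$, at most $2^m$ in number, cover $\mathbb R^n$. By Fourier–Motzkin elimination, each is defined by a number of inequalities bounded in terms of $n$ and $m$. On each of them, $P_C$ is the orthogonal projection onto the affine hull of $F_\alpha$. So $T$ satisfies the assumptions of Theorem 3.1, with $d$ depending only on $n$ and $m$.

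Apply that theorem to the affine functions defining the regions of $\Gamma$, and to each affine piece of the functions $A_i\Gamma(z)-b_i$. Their signs at $z^k$ determine the pseudo-face of $x^{k+1}$. $\square$

The same proof applies with soft thresholding in place of $P_C$. Thus, for $\ell_1$-regularized least squares with step size at most $1/\lambda_n(Q)$, the sign pattern of the proximal gradient iterates changes a number of times bounded in terms of $n$ alone.

**Corollary 4.2.** *Suppose that $f$ is bounded below on $C$, and let $\{x^k\}$ be generated by (2).*

*(a) There are a KKT point $\bar x$, at most $n$ numbers $r_j\in(0,1)$, and vectors $v_j$ such that $x^k=\bar x+\sum_jr_j^kv_j$ for all large $k$.*

*(b) If $Q_1,Q_2,q,A,b,x^0$ are rational, then $\bar x$ is rational and can be computed from these data in finitely many steps. In particular, it is decidable whether $\bar x$ is a global solution.*

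*Proof.* Let $x^k\in\mathcal F_\alpha$ for all $k\ge k_0$. In the variables of the preceding proof, $x^{k+1}$ is the projection of $Wx^k+c$ onto the affine hull of $F_\alpha$. Diagonalize the compression of $W$ to the direction space of $F_\alpha$. The iteration splits into scalar recurrences $t\mapsto rt+c'$ with $r\ge0$.

The descent inequality $f(x^{k+1})\le f(x^k)-\frac12\|x^{k+1}-x^k\|^2$ forces the increments to tend to zero. So the coordinates with $r\ge1$ are constant. The limit is a fixed point of (2), hence a KKT point. This proves (a).

It also shows that $\bar x$ is the stationary point of $f$ on the affine hull of $F_\alpha$ which is nearest to $x^{k_0}$ in the norm defined by $Q_1$. Thus $\bar x$ is obtained from $x^{k_0}$ by rational linear algebra.

To find $k_0$, test for $k=1,2,\dots$ whether the affine recurrence attached to the pseudo-face of $x^k$, started at $x^k$, stays in that pseudo-face and satisfies the optimality condition of (2) forever. Each test concerns the signs of finitely many sequences $a+a'j+\sum_ia_ir_i^j$ with real algebraic data and $r_i\ge0$. It is decidable, since one term dominates beyond a computable index. By Theorem 4.1, some test succeeds. Finally, global optimality of a rational point is decidable by quantifier elimination over $\mathbb R$. $\square$

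The next two examples show the limits of Theorem 4.1.

**Example 4.3.** The condition $Q_2\succeq0$ cannot be relaxed. Let $C=\mathbb R^2_+$, $q=0$, $Q_1=I$, and $Q_2=\delta\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ with any $\delta\in(0,1)$. Starting from $(1,0)$, the iterates alternate between the two coordinate half-axes forever.

**Example 4.4.** For $n\ge2$ one has $N(n,n)\ge2^{n-2}$, even for strongly convex programs on $\mathbb R^n_+$. We use iterates of the tent map, as in [19]. Define linear forms of $y=(y_0,\dots,y_{n-1})$ by $h_0=y_0$ and $h_j=2h_{j-1}-4y_j$. Starting from $0$, iterate
$$y_0^{k+1}=(1-\delta)y_0^k+2\delta,\qquad y_j^{k+1}=\big(h_{j-1}(y^k)-\tfrac12\big)_+\quad(j\ge1).$$
For small $\delta>0$, the coordinate $y_0^k$ crosses $[0,1]$ slowly. Meanwhile, by induction on $j$, $h_j(y^k)$ is within $O(\delta)$ of the $j$-th iterate of the tent map at $y_0^k$. So $h_{n-2}(y^k)-\frac12$ has at least $2^{n-2}$ strict sign changes.

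Write this recurrence as $y^{k+1}=(My^k+c)_+$. Put $x_j=\varepsilon^jy_j$ and $\tilde c_j=\varepsilon^jc_j$. Define a symmetric matrix $W$ by $W_{00}=1-\delta$, $W_{jj}=\sqrt\varepsilon$ for $j\ge1$, and $W_{jl}=\varepsilon^{j-l}M_{jl}$ for $j>l$. For small $\varepsilon>0$ we have $0\prec W\prec I$. The iteration $x\mapsto(Wx+\tilde c)_+$ is (2) with $Q_1=I$ and $Q_2=W$. In the variables $y$, it tends to the above recurrence as $\varepsilon\to0$, so it inherits these switchings.

## 5. An Undecidability Theorem for the Inertial Algorithms

With inertia, an iteration sequence can circle a vertex of $C$ while converging to it. We use this motion as a clock which drives a computation.

**Theorem 5.1.** *Let $\eta,\gamma,\nu$ be rational numbers with $0<\gamma<\eta$ and $0<\nu<\eta$. There is an IQP with rational data, in which $C$ is bounded and $Q$ has rank one and the eigenvalue $-\nu$, together with a computable list of rational initial points in $C$, with the following property. For each point of the list, the sequences generated by **InDCA1** and **InDCA2** either both satisfy (a) or both satisfy (b):*

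*(a) $x^k$ is a global solution for all large $k$;*

*(b) $x^k$ changes its pseudo-face at every step $k\ge2$ and converges to a KKT point which is not a local solution.*

*No algorithm decides which of the two cases occurs.*

*Proof.* *Step 1: the machine.* By [13, Chapter 14], there is a fixed counter machine for which halting from given initial counter values is undecidable. Each instruction either increases a counter and jumps, or tests a counter, decreases it if it is positive, and jumps according to the result. We let the halting state loop to itself and assume that it is not the initial state.

Encode a configuration by the indicators $\sigma_i\in\{0,1\}$ of the states and the counter values $c_l$. The number $(\sigma_i-c_l)_+$ equals $1$ if the state is $i$ and $c_l=0$, and equals $0$ otherwise. The next configuration is a linear function of these numbers and of the present configuration. So, after padding with zeros, there are integer $d\times d$ matrices $B_0,B_1$ such that $y\mapsto(B_1(B_0y)_+)_+$ performs one step of the machine. Put $B_{k+2}=B_k$. Below, subscripts of $v$, $U$, and $Z$ are taken modulo $4$.

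*Step 2: the clock.* Put
$$\beta=\gamma/\eta,\qquad r=\beta/3,\qquad a_1=(1+\beta)/r,\qquad a_2=\beta/r^2.$$
Then $a_2-a_1-1=6/\beta-4>2$. By the four-square theorem, there is $\zeta\in\mathbb Q^4$ with $\|\zeta\|^2=(a_2-1)/(a_2+1-a_1)$. Define
$$v_j=\big(\cos\tfrac{j\pi}2,\ \sin\tfrac{j\pi}2,\ \zeta\big),\qquad w_k=a_1v_k-a_2v_{k-1}-v_{k+1}.$$
The scalar products of $w_k$ with $v_{k+1},v_k,v_{k-1},v_{k+2}$ are $0$, $a_1+1-a_2$, $2-2a_2$, and $1-a_1-a_2$. Hence
$$\langle w_k,v_{k+1}\rangle=0,\qquad\langle w_k,v_j\rangle<-2\quad(j\not\equiv k+1).\tag{16}$$

*Step 3: attaching the computation to the clock.* Choose a rational $\rho>0$ with $\rho a_1\|B_j\|\le1$. If $\rho$ is small enough, there are rational matrices $U_0,\dots,U_3$, whose $4d$ columns are linearly independent, such that
$$U_j^TU_j=I,\qquad U_{j+1}^TU_j=\rho B_j,\qquad U_{j+2}^TU_j=0.\tag{17}$$
Indeed, the prescribed block Gram matrix is positive definite. Its $LDL^T$ factorization and the four-square theorem give a rational factor.

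For a small rational $\varepsilon\in(0,1)$, put
$$Z_j=\{v_j\}\times\varepsilon U_j[0,1]^d,\qquad Z=\operatorname{conv}\big(\{0\}\cup Z_0\cup Z_1\cup Z_2\cup Z_3\big).$$
Given an initial configuration, let $y^0$ be a positive rational multiple of it with $\|y^0\|\le1$. Define
$$y^1=\rho r^{-1}(B_0y^0)_+,\qquad y^{k+1}=\rho a_1(B_ky^k)_+\quad(k\ge1),\qquad X^k=r^k(v_k,\varepsilon U_ky^k).$$
Then $\|y^k\|\le1$ and $X^k\in Z$. Moreover, $y^{2k}$ is a positive multiple of the configuration after $k$ steps.

**Claim.** *One has $X^1=P_{rZ_1}(X^0)$, and $X^{k+1}=P_Z\big((1+\beta)X^k-\beta X^{k-1}\big)$ for $k\ge1$.*

The first equality follows directly from (17). For the second, consider the residual
$$(1+\beta)X^k-\beta X^{k-1}-X^{k+1}=r^{k+1}(w_k,\varepsilon w'_k),$$
where $w'_k=a_1U_ky^k-a_2U_{k-1}y^{k-1}-U_{k+1}y^{k+1}$. By (17), the vector $U_{k+1}^Tw'_k=\rho a_1B_ky^k-y^{k+1}$ is nonpositive and orthogonal to $y^{k+1}$. So the residual is orthogonal to $X^{k+1}$ and has nonpositive products with all points of $Z_{k+1}$.

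By (16), its products with the points of the other sets $Z_j$ are negative, provided that $\varepsilon^2(a_1+a_2+1)\sqrt d<2$. The characterization of the metric projection now proves the claim. The argument also exhibits a face of $Z$ which contains $X^{k+1}$ but not $X^k$.

*Step 4: the program.* It remains to start the clock from rest and to make halting visible in the limit. By linear independence, there is a rational linear function $\ell$ such that $\ell(v,U_0y)$ is the coordinate of $y$ for the halting state, while $\ell(v,U_jy)=0$ for $j=1,2,3$. Then $0\le\ell\le1$ on $Z$ and $\ell(X^0)=\ell(X^1)=0$. The machine halts if and only if $\ell(X^k)>0$ for some $k$. Put
$$D_0=D_2=\{(X,h)\mid X\in Z,\ \ell(X)\le h\le1\},\qquad D_1=rZ_1\times\{0\},$$
$$z_0=(-3,1),\qquad z_1=(0,0),\qquad z_2=(1,0),\qquad g=(2,-5).$$
With a large integer $\Theta$, define
$$C=\operatorname{conv}\bigcup_{i=0}^2\big(\{\Theta z_i\}\times D_i\big),\qquad f(z,X,h)=-\eta\Theta\langle g,z\rangle-\tfrac\nu2h^2.$$
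The global solutions are the points of $C$ with $z=\Theta z_2$ and $h=1$. The initial point is $x^0=(\Theta z_0,X^0,0)$. Only this point depends on the initial configuration.

Write $\tilde x^k=(\tilde z,\tilde X,\tilde h)$ and $\theta=\nu/\eta$. In both algorithms, $x^{k+1}$ minimizes over $C$ the function
$$\tfrac12\|z-\tilde z-\Theta g\|^2+\tfrac12\|X-\tilde X\|^2+\tfrac c2(h-h_*)^2.\tag{18}$$
For **InDCA1**, $c=1$ and $h_*=\tilde h+\theta h^k$. For **InDCA2**, $c=1-\theta$ and $h_*=\tilde h/(1-\theta)$.

We show by induction that, with $i=\min\{k+1,2\}$, the minimizer has $z=\Theta z_i$, while $(X,h)$ minimizes the last two terms of (18) over $D_i$. For $k=0$, $1$, $2$, and $k\ge3$, the vector $\tilde z/\Theta+g-z_i$ equals, respectively,
$$(-1,-4),\qquad(1+3\beta,-5-\beta),\qquad(2+\beta,-5),\qquad(2,-5).$$
In each case its product with $z_j-z_i$ is at most $-1$ for $j\ne i$. When the optimality condition is tested at a point of $\{\Theta z_j\}\times D_j$, the first term of (18) thus contributes at least $\Theta^2$. The other contributions are bounded independently of $\Theta$, $k$, and $y^0$. So the assertion holds when $\Theta$ is large.

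*Step 5: the two outcomes.* As long as $\ell(X^j)=0$ for all $j\le k$, the Claim and (18) give $x^k=(\Theta z_{\min\{k,2\}},X^k,0)$.

If the machine does not halt, then $x^k\to(\Theta z_2,0,0)$. This is a KKT point. It is not a local solution, because increasing $h$ is feasible and decreases $f$. For $k\ge2$, the face found in Step 3 gives a face of $C$ containing $x^{k+1}$ but not $x^k$. Thus (b) holds.

If the machine halts, let $k$ be the first index with $\ell(X^k)>0$. Then $h^k>0$. Indeed, if $h^k=0$, the $h$-derivative of (18) vanishes at $x^k$. The optimality condition then forces the $X$-component of $x^k$ to be $P_Z(\tilde X)=X^k$, which violates $\ell(X)\le h$.

Since $h$ can always be increased up to $1$ within $D_2$, induction gives
$$h^{j+1}\ge\min\{1,h_*\}\ge\min\{1,(1+\theta)h^j\}\qquad(j\ge k).$$
So $h^j=1$ for all large $j$, and (a) holds. Deciding between (a) and (b) would therefore decide the halting problem. $\square$

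When $2\gamma+\nu<\eta$, this program and these parameters satisfy all the assumptions of [3, Theorems 4.1 and 4.2], since $C$ has no unbounded pseudo-face. The limit values in cases (a) and (b) differ by $\nu/2$, so the two cases correspond to different connected components of the KKT point set. Hence the component in [3, Theorem 4.2] cannot be computed from the initial point. For the same reason, no positive stopping tolerance computable from $x^0$ guarantees a returned value within $\nu/5$ of the limit value.

Two questions remain open. *Is $N(n,m)$ bounded by an exponential of a polynomial in $n$ and $m$? Does Theorem 5.1 remain true for box constraints, if $Q$ may have any rank but $\|Q\|/\eta$ and $\gamma/\eta$ are small?*

## References

[1] Burke, J.V., Moré, J.J.: *Exposing constraints*. SIAM J. Optim. 1994; 4:573–595.

[2] Calamai, P.H., Moré, J.J.: *Projected gradient methods for linearly constrained problems*. Math. Programming. 1987; 39:93–116.

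[3] Cuong, T.H., Lim, Y., Thieu, N.N., Yen, N.D.: *Solving a class of nonconvex quadratic programs by inertial DC algorithms*. arXiv:2404.01827, 2024.

[4] Cuong, T.H., Lim, Y., Yen, N.D.: *On a solution method in indefinite quadratic programming under linear constraints*. Optimization. 2024; 73:1087–1112.

[5] de Oliveira, W., Tcheou, M.P.: *An inertial algorithm for DC programming*. Set-Valued Var. Anal. 2019; 27:895–919.

[6] Díaz, M., Izquierdo Lehmann, P., Lu, H., Yang, J.: *Active set identification and rapid convergence for degenerate primal-dual problems*. arXiv:2602.10436, 2026.

[7] Fadili, J., Malick, J., Peyré, G.: *Sensitivity analysis for mirror-stratifiable convex functions*. SIAM J. Optim. 2018; 28:2975–3000.

[8] Goldblatt, R.: Lectures on the Hyperreals, Springer, New York, 1998.

[9] Koiran, P., Cosnard, M., Garzon, M.: *Computability with low-dimensional dynamical systems*. Theoret. Comput. Sci. 1994; 132:113–128.

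[10] Kurdyka, K., Mostowski, T., Parusiński, A.: *Proof of the gradient conjecture of R. Thom*. Ann. of Math. 2000; 152:763–792.

[11] Langlois, G.P., Onwunta, A., Darbon, J.: *Continuous-time analysis and algorithms for linear and convex quadratic programs via exactly solvable differential inclusions*. arXiv:2610.30300, 2026.

[12] Luo, Z.-Q., Tseng, P.: *Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem*. SIAM J. Optim. 1992; 2:43–54.

[13] Minsky, M.L.: Computation: Finite and Infinite Machines, Prentice-Hall, Englewood Cliffs, 1967.

[14] Pham Dinh, T., Le Thi, H.A., Akoa, F.: *Combining DCA (DC Algorithms) and interior point techniques for large-scale nonconvex quadratic programming*. Optim. Methods Softw. 2008; 23:609–629.

[15] Pontryagin, L.S., Boltyanskii, V.G., Gamkrelidze, R.V., Mishchenko, E.F.: The Mathematical Theory of Optimal Processes, Interscience, New York, 1962.

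[16] Shen, J.: *Robust non-Zenoness of piecewise affine systems with applications to linear complementarity systems*. SIAM J. Optim. 2014; 24:2023–2056.

[17] Siegelmann, H.T., Sontag, E.D.: *On the computational power of neural nets*. J. Comput. System Sci. 1995; 50:132–150.

[18] Šíma, J., Orponen, P.: *Continuous-time symmetric Hopfield nets are computationally universal*. Neural Comput. 2003; 15:693–733.

[19] Telgarsky, M.: *Benefits of depth in neural networks*. Proceedings of the 29th Conference on Learning Theory; 2016. p. 1517–1539.

[20] Tuan, H.N.: *Linear convergence of a type of iterative sequences in nonconvex quadratic programming*. J. Math. Anal. Appl. 2015; 423:1311–1319.

[21] Weiss, G.S.: *A homogeneity improvement approach to the obstacle problem*. Invent. Math. 1999; 138:23–50.

[22] *Non-oscillation of real analytic gradient trajectories*. arXiv:2612.21513, 2026.

[23] *Non-oscillation of gradient trajectories for definable potentials*. arXiv:2612.33902, 2026.
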